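# Venetian Routing: The Exact Threshold for Short Lightpaths, and Better Algorithms for Dense Networks and Small Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Venetian Routing we are given a directed multigraph with $n$ vertices, $m$ arcs and a family of arc-disjoint paths of length at most $\ell$. We seek an $st$-path that shares arcs with as few of them as possible. Caprara, Italiano, Mohan, Panconesi and Srinivasan obtained the approximation ratios $\lceil \ell/2\rceil$ and $O(\sqrt{m/opt})$. We prove that the first is optimal for every fixed $\ell$ unless $\mathcal P=\mathcal{NP}$, and that the exponent in the second is optimal unless $\mathcal{NP}\subseteq\mathcal{BPP}$. We also give a randomized $O(\sqrt{n\log n/opt})$-approximation for all directed multigraphs. Finally, for the version with arbitrary disjoint arc sets, on series-parallel networks of bounded nesting depth, we find a solution of value $opt^{O(1)}m^\varepsilon$ in polynomial time for every fixed $\varepsilon>0$.

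**Key words:** Wavelength rerouting, minimum label path, monotone formulas, hardness of approximation, approximation algorithms.

## 1 Introduction

A traveller in Venice pays once for each gondola line, however often she boards it. Unable to work out the cheapest itinerary, she plans as if every two stops cost a fresh ticket. We show that, in the worst case, no efficient planner can promise her a better ratio.

**The problem.** An instance of VENETIAN ROUTING (VR) consists of a directed multigraph, vertices $s$ and $t$, and pairwise arc-disjoint *laid-out paths*. The cost of an $st$-path is the number of laid-out paths with which it shares an arc. Caprara et al. [5] introduced VR to model wavelength rerouting, where the cost counts the lightpaths that must be moved to admit a new connection.

They also considered three variants. In PVR each laid-out path has a priority, and we minimize the total priority. WVR is the case in which priority equals length. In GVR, also known as Minimum Label Path, the paths are replaced by arbitrary disjoint *laid-out sets* of arcs.

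Let $\ell$ be the largest number of arcs in a laid-out path or set. Lightpaths are usually short, so bounded $\ell$ is the case closest to the application. Here [5] gives the ratio $\lceil\ell/2\rceil$ for VR, WVR and PVR, and $\ell$ for GVR, against a lower bound of $183/176$. For unbounded $\ell$ it gives the ratio $O(\sqrt{m/opt})$, which is weakest when the network is dense or the optimum is small.

### 1.1 Our results

We begin with lower bounds.

**(1.1)** For every fixed $\ell\ge3$ and $\varepsilon>0$, approximating VR or WVR within $\lceil\ell/2\rceil-\varepsilon$ is $\mathcal{NP}$-hard, even on simple digraphs. For GVR and $\ell\ge2$ the same holds with $\ell-\varepsilon$. This determines the approximation threshold of all four problems for every $\ell$.

**(1.2)** Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, VR has no $O((m/opt)^{1/2-\delta})$-approximation for any fixed $\delta>0$.

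Our upper bounds are the following.

**(2.1)** VR and GVR have a randomized $O(\sqrt{n\log n/opt})$-approximation, however many arcs there are. PVR has a randomized $O(\sqrt{n\log n})$-approximation, whatever the priorities.

**(2.2)** Fix $h$ and $\varepsilon>0$. Consider GVR on series-parallel networks whose parallel compositions are nested at most $h$ deep. A solution of value $O(opt^{L}m^\varepsilon)$, where $L=L(h,\varepsilon)$, can be found in polynomial time. This gives the ratio $O(m^{1/2-c})$ on these networks, for some $c=c(h)>0$. It also gives a fixed-parameter $N^\varepsilon$-approximation for Minimum Monotone Satisfying Assignment (MMSA) with $N$ variables, at every fixed depth.

We do not decide whether $O(m^{1/2-c})$ is achievable on all networks.

### 1.2 Related work

Hassin, Monnot and Segev [11] gave an $O(\sqrt n)$-approximation for the undirected version of GVR. We know of no earlier bound of this order for directed multigraphs. Zhang and Fu [16] studied the corresponding cut problem with bounded label frequency, whose threshold we also determine.

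On series-parallel networks, GVR is MMSA for monotone formulas [1, 8]. Chlamtáč, Makarychev and Vakilian [6] approximate MMSA at depth four within roughly the cube root of the size, and obtain weaker powers at larger depths. Guruswami, Lin, Ren and Zheng [10] take $k=opt$ as a parameter. At depth three they give a fixed-parameter $O(2^k\log N)$-approximation. At depth four they list only the trivial ratio $N$, and they rule out $N^{\alpha(k)}$ for every computable $\alpha(k)\to0$ unless $\mathrm{W}[2]=\mathrm{FPT}$. Result (2.2) closes this gap.

Our proofs borrow several ideas.

- Result (1.1) uses Feige's multi-prover system [9] and the backward arcs of [5]. The new step is to express each prover as a *read-once* formula over shared variables.
- Result (1.2) rests on a theorem of Minzer and Zheng [13], and samples constraints in the manner of [12].
- Result (2.1) combines Clarkson's reweighting [7] with a union bound over cuts, as used for directed spanners in [4].
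- Result (2.2) conditions a lifted linear program [15] until little more can be learned, in the spirit of [3].

### 1.3 Preliminaries

Let $p$ be the number of laid-out sets. We assume that $t$ is reachable from $s$ and that $opt>0$, both of which are easy to check.

A *formula* is a tree of AND and OR gates whose leaves carry variables. Its *size* is its number of leaves. Its *OR-depth* is the largest number of OR gates on a path from the root to a leaf. It is *read-once* if no variable occurs twice. We write $opt(F)$ for the least size of a set of variables that satisfies $F$.

A formula defines a series-parallel network: a leaf is an arc, AND is series composition, and OR is parallel composition. The occurrences of each variable form a laid-out set. A set of variables satisfies the formula exactly when its arcs contain an $st$-path, so the two optima agree.

A *projection game* $\Gamma$ consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and maps $\pi_e:\Sigma_U\to\Sigma_V$. An assignment of answers to vertices satisfies $e=uv$ if $\pi_e$ maps the answer of $u$ to that of $v$. The largest fraction of edges that an assignment satisfies is $val(\Gamma)$. We write $\Gamma^j$ for the $j$-fold parallel repetition.

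**Fact 1.1 ([2, 14]).** *There are a constant $\gamma<1$ and a polynomial-time reduction from SAT to projection games with $|\Sigma_U|=7$, $|\Sigma_V|=2$ and surjective maps $\pi_e$, with the following property. Satisfiable instances give $val(\Gamma)=1$. Unsatisfiable instances give $val(\Gamma^j)\le\gamma^j$ for all $j$.*

**Fact 1.2 ([13, Theorem 1.3]).** *For all $\varepsilon,\tau>0$ there are arbitrarily large $R$ for which it is $\mathcal{NP}$-hard to distinguish $val(\Gamma)\ge1-\tau$ from $val(\Gamma)\le R^{-(1-\varepsilon)}$, for projection games whose alphabets have size at most $R$.*

## 2 Hardness of Approximation

Both reductions produce a conjunction of read-once formulas. The following lemma turns its laid-out sets into paths.

**Lemma 2.1.** *Let $F=F_1\wedge\dots\wedge F_M$ have size $\sigma$, with each $F_i$ read-once. In polynomial time one can build a VR instance on a simple digraph with at most $4\sigma$ arcs and optimum $opt(F)$. A variable with $r$ occurrences gives a laid-out path of length $2r-1$.*

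**Proof.** The network of $F$ consists of $M$ blocks in series, where block $i$ runs from $v_{i-1}$ to $v_i$. Subdivide every arc into three, and let only the middle arc carry the variable.

Suppose a variable is carried by arcs $b_1,\dots,b_r$, listed in order of their distinct blocks. For $2\le j\le r$, add a *return arc* $f_j$ from the head of $b_j$ to the tail of $b_{j-1}$. Lay out the path $b_rf_rb_{r-1}\cdots f_2b_1$. These paths are disjoint and the digraph is simple.

Let $W_i$ be the set of vertices of the first $i$ blocks, excluding $v_i$. Every arc that leaves $W_i$ ends in $v_i$. A return arc into block $i$ starts outside $W_i\cup\{v_i\}$ and ends in $W_i$. An $st$-path using it must therefore visit $v_i$ both before and after it. So simple $st$-paths use no return arcs, and the optimum is $opt(F)$. □

### 2.1 The exact threshold when $\ell$ is bounded

**Theorem 2.1.** *Fix $r\ge2$ and $\varepsilon\in(0,1)$. Given an integer $k$ and a formula $F=F_1\wedge\dots\wedge F_r$ in which each $F_i$ contains every variable exactly once, it is $\mathcal{NP}$-hard to distinguish $opt(F)\le k$ from $opt(F)>(r-\varepsilon)k$.*

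**Proof.** Let $\Gamma$ be given by Fact 1.1. Choose $h=O(\log(r/\varepsilon))$ with $h\ge6\log_2r$ and $r^2\gamma^{h/8}\le\varepsilon$. The greedy Gilbert–Varshamov construction gives words $c_1,\dots,c_r\in\{0,1\}^h$ at pairwise Hamming distance at least $h/4$.

We associate a prover with each word. Take $e=(e_1,\dots,e_h)\in E^h$, where $e_j=u_jv_j$, and take $a\in\Sigma_U^h$. The *question* $q_i(e)$ and the *reply* $\rho_i(e,a)$ of prover $i$ are defined by

$$
\big(q_i(e)_j,\ \rho_i(e,a)_j\big)=
\begin{cases}
(u_j,\ a_j)&\text{if }c_{ij}=0,\\
(v_j,\ \pi_{e_j}(a_j))&\text{if }c_{ij}=1.
\end{cases}
$$

Introduce a variable $x_{e,a}$ for every pair $(e,a)$. Put $k=|E|^h$ and

$$
F_i=\bigwedge_{q}\ \bigvee_{z}\ \bigwedge_{e:\,q_i(e)=q}\ \ \bigvee_{a:\,\rho_i(e,a)=z}x_{e,a},
$$

where $q$ and $z$ range over the possible questions and replies of prover $i$. No gate is empty, because the projections are surjective. The pair $(e,a)$ determines $q$ and $z$, so $x_{e,a}$ occurs exactly once in $F_i$.

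Suppose first that some assignment satisfies every edge of $\Gamma$. For each $e$, select the variable $x_{e,a}$ in which $a$ lists the answers of $u_1,\dots,u_h$. These $k$ variables satisfy every $F_i$: for each question $q$, take $z$ to be the list of answers of the vertices in $q$.

Now suppose that $val(\Gamma^j)\le\gamma^j$ for all $j$, and let $X$ satisfy $F$. For every $i$ and $q$, fix a reply $z_i(q)$ whose branch of $F_i$ is satisfied. Then for every $i$ and $e$ there is a tuple $a^i(e)$ with

$$
x_{e,a^i(e)}\in X\qquad\text{and}\qquad\rho_i(e,a^i(e))=z_i(q_i(e)).
$$

Consider $i\ne i'$. After exchanging them if necessary, the set $J=\{j:c_{ij}=0,\ c_{i'j}=1\}$ has at least $h/8$ elements. The equality $a^i(e)=a^{i'}(e)$ implies

$$
\pi_{e_j}\big(z_i(q_i(e))_j\big)=z_{i'}(q_{i'}(e))_j\qquad\text{for all }j\in J.\tag{1}
$$

Fix the edges $e_j$ with $j\notin J$. Then $q_i(e)$ depends only on $(u_j)_{j\in J}$, and $q_{i'}(e)$ depends only on $(v_j)_{j\in J}$. Thus $z_i$ and $z_{i'}$ define an assignment for $\Gamma^{|J|}$, and (1) says that it satisfies the edge $(e_j)_{j\in J}$. Hence $a^i(e)=a^{i'}(e)$ for at most a $\gamma^{h/8}$ fraction of all $e$.

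The number of distinct tuples among $a^1(e),\dots,a^r(e)$ is at least $r$ minus the number of equal pairs. Summing over $e$ gives

$$
|X|\ge\Big(r-\binom r2\gamma^{h/8}\Big)k>(r-\varepsilon)k.\qquad\square
$$

**Corollary 2.1.** *For fixed $\ell\ge3$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate VR, WVR or PVR within $\lceil\ell/2\rceil-\varepsilon$, even on simple digraphs. For fixed $\ell\ge2$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate GVR within $\ell-\varepsilon$, even on series-parallel networks, directed or undirected.*

**Proof.** For VR, apply Lemma 2.1 to Theorem 2.1 with $r=\lceil\ell/2\rceil$. All laid-out paths have the same length $2r-1\le\ell$, so the gap holds for WVR and PVR too.

For GVR, use the network of $F$ with $r=\ell$. Ignoring directions in a series-parallel network creates no new simple $st$-path. □

Exchange the series and parallel compositions in the network of $F$. A set of variables then satisfies $F$ exactly when deleting its arcs separates $s$ from $t$. So Label $st$-Cut, with at most $\ell\ge2$ edges per label, is also $\mathcal{NP}$-hard to approximate within $\ell-\varepsilon$. An ordinary minimum cut achieves the ratio $\ell$.

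### 2.2 The optimal exponent when $\ell$ is unbounded

**Theorem 2.2.** *For any fixed $\delta\in(0,1/2)$, a polynomial-time $O((m/opt)^{1/2-\delta})$-approximation algorithm for VR implies $\mathcal{NP}\subseteq\mathcal{BPP}$.*

**Proof.** Put $\varepsilon=\delta/3$, $d=\lceil1/\varepsilon\rceil+1$ and $\tau=1/(2d)$. Take $\Gamma$ from Fact 1.2, with $R$ a sufficiently large constant, and let $k=|E|$. For $f\in E$ and $a\in\Sigma_U$, introduce a variable $x_{f,a}$. It stands for giving the answer $a$ to the endpoint of $f$ in $U$.

A random *star* is generated as follows. Choose $v\in V$ with probability proportional to its degree. Independently for $i=1,\dots,d$, choose a uniform edge $e_i=u_iv$ at $v$, and then a uniform edge $f_i$ at $u_i$. Each $e_i$ and each $f_i$ is uniformly distributed in $E$. The star is the formula

$$
\bigvee_{b\in\Sigma_V}\ \bigwedge_{i=1}^d\ \bigvee_{a:\,\pi_{e_i}(a)=b}x_{f_i,a},
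$$

with identically false branches omitted. Its size is at most $dR$.

A *test* is the disjunction of $j=\lceil\log_2(10R)\rceil$ independent stars and one private *escape variable*. Let $F$ be the conjunction of $M=kR$ independent tests.

*Completeness.* Suppose $val(\Gamma)\ge1-\tau$. Select the $k$ variables that agree with an optimal assignment. They satisfy a star with probability at least $1-d\tau=1/2$. The expected number of tests they fail is therefore at most $M2^{-j}\le k/10$. Using escape variables for those tests, we get $opt(F)\le2k$ with probability at least $0.9$.

*Soundness.* Suppose $val(\Gamma)\le R^{-(1-\varepsilon)}$. Fix a set $X$ of at most $kR^{1-4\varepsilon}$ variables $x_{f,a}$, and let $X_f=\{a:x_{f,a}\in X\}$. Call $f$ *large* if $|X_f|>R^{1-3\varepsilon}$. At most an $R^{-\varepsilon}$ fraction of the edges are large.

Given $v$, let $\beta(v,b)$ be the probability that $f_1$ is not large and $b\in\pi_{e_1}(X_{f_1})$. Put $\beta(v)=\max_b\beta(v,b)$.

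Give each $v$ an answer attaining this maximum. Let each $u$ choose a uniform incident edge $f$ and answer with a uniform element of $X_f$, or arbitrarily if $X_f$ is empty. This assignment has expected value at least $\mathrm E[\beta(v)]/R^{1-3\varepsilon}$. Hence $\mathrm E[\beta(v)]\le R^{-2\varepsilon}$, and $\beta(v)>R^{-\varepsilon}$ with probability at most $R^{-\varepsilon}$.

It follows that $X$ satisfies a random star with probability at most

$$
dR^{-\varepsilon}+R^{-\varepsilon}+R\cdot R^{-\varepsilon d}\le(d+2)R^{-\varepsilon}.
$$

The first term accounts for a large $f_i$, the second for a large $\beta(v)$, and the third is a union bound over $b$.

For large $R$, then, $X$ satisfies a test with probability at most $1/64$. It satisfies at least half of the tests with probability at most $2^M64^{-M/2}=2^{-2M}$. There are at most $2^M$ sets $X$. So, with probability at least $1-2^{-M}$, each of them needs more than $M/2$ escape variables. In that case $opt(F)>kR^{1-4\varepsilon}$.

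*Conversion to VR.* A test has $jd$ slots, one for each star and each index $i$. Make one copy of every $x_{f,a}$ for each slot, and use the same copies in all tests. Every test is now read-once. The optimum does not decrease, and it grows by a factor of at most $jd$.

For large $R$, Lemma 2.1 now gives a VR instance with $m\le kR^{2+\varepsilon}$. In the two cases, with probability at least $0.9$,

$$
opt\le kR^{\varepsilon}\qquad\text{or}\qquad opt>kR^{1-4\varepsilon},\tag{2}
$$

respectively. In the first case the assumed algorithm returns a solution of value

$$
O\big(m^{1/2-\delta}opt^{1/2+\delta}\big)=O\big(kR^{1-5\varepsilon}\big),
$$

with a constant independent of $R$. For large $R$ this distinguishes the two cases. □

The conclusion survives logarithmic factors, such as the one in Section 3.1.

**Corollary 2.2.** *Fix $\delta\in(0,1/2)$ and $c>0$. A polynomial-time $O((m/opt)^{1/2-\delta}\log^cm)$-approximation for GVR gives a randomized $N^{O(\log\log N)}$-time algorithm for SAT instances of size $N$.*

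**Proof.** Given formulas $F$ and $G$, replace every occurrence of a variable $x$ of $F$ by a copy of $G$ on variables private to $x$. Both size and optimum multiply.

Take the $D$-th power, in this sense, of the formula behind (2). In the first case the algorithm returns a solution of value $O((D\log N)^c)\cdot(kR^{1-5\varepsilon})^D$. In the second case the optimum exceeds $(kR^{1-4\varepsilon})^D$. A suitable $D=O(\log\log N)$ separates these quantities. □

## 3 Approximation Algorithms

### 3.1 Replacing arcs by vertices

We buy a random family of laid-out sets, and then look for a path that uses few arcs of the remaining sets. If there is none, the distance layers contain a cut described by few vertices. Such cuts are few, so the sample probably meets all the heavy ones. The cut we found is therefore light, and we increase its weight.

We treat priorities directly. Write $c(x)$ for the priority of a laid-out set $x$.

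**Lemma 3.1.** *Suppose all priorities lie in $[1,c]$, and we are given $B\ge\max\{c,opt\}$. An $st$-path of cost $O(B+\sqrt{Bcn\log n})$ can be found in an expected $O(1+B\log(pc))$ rounds, each using one shortest-path computation.*

**Proof.** Put

$$
D=\Big\lceil\sqrt{(B/c)\,n\ln n}\Big\rceil,\qquad z=2n/D,\qquad\rho=z\ln(2n+1)+2.
$$

For disjoint vertex sets $X,Y$, let $H(X,Y)$ be the family of laid-out sets that contain an arc from $X$ to $Y$. The algorithm keeps weights $w(x)$, initially 1, and repeats the following round.

1. Let $W=\sum_xc(x)w(x)$ and $y(x)=2Bw(x)/W$. Form a family $S$ by including each $x$ independently with probability $\min\{1,\rho y(x)\}$.
2. Give length 1 to the arcs of laid-out sets outside $S$, and length 0 to all other arcs. Compute the distances from $s$.
3. If $t$ is at distance at most $D$ and $c(S)\le8\rho B$, return a shortest $st$-path.
4. If $t$ is at distance greater than $D$, let $V_i$ be the set of vertices at distance $i$. Choose $0\le i<D$ with $|V_i|+|V_{i+1}|\le z$, and put $H=H(V_i,V_{i+1})$. If $y(H)\le1$, perform an *update*: multiply $w(x)$ by $1+1/c(x)$ for every $x\in H$.

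The index in Step 4 exists by averaging. A returned path costs at most $8\rho B+Dc$, which is within the stated bound.

Consider Step 4. Every arc from $V_i$ to $V_{i+1}$ has length 1, so $H\cap S=\emptyset$. Every $st$-path uses such an arc, so $H$ contains a member of any fixed optimal family $A$.

Next we show that each round returns or updates with probability at least $1/2$. There are at most $(2n+1)^z$ pairs $(X,Y)$ with $|X|+|Y|\le z$. If $y(H(X,Y))>1$, then $S$ misses $H(X,Y)$ with probability at most $e^{-\rho}$. So $S$ meets all these families, except with probability at most $e^{-2}$. Also $\mathrm E[c(S)]\le2\rho B$, so $c(S)\le8\rho B$ except with probability at most $1/4$. When neither exception occurs, the round returns or updates.

It remains to bound the number $\tau$ of updates. An update increases $W$ by $w(H)\le W/(2B)$. Each update involves a member of $A$, and $c(A)\le B$, so some $x\in A$ is updated at least $\tau c(x)/B$ times. Since $1+1/c(x)\ge2^{1/c(x)}$,

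$$
2^{\tau/B}\le w(x)\le W\le pc\,e^{\tau/(2B)}.
$$

Therefore $\tau\le6B\ln(pc)$. □

**Theorem 3.1.** *There are randomized polynomial-time algorithms that, with high probability, approximate VR and GVR within $O(\sqrt{n\log n/opt})$, and PVR within $O(\sqrt{n\log n})$.*

**Proof.** We try all relevant powers of two for $B$, so that one trial has $opt\le B\le2\,opt$. We stop each run after twice the bound on its expected number of rounds, repeat it $O(\log m)$ times, and keep the best path found.

For VR and GVR, apply Lemma 3.1 with $c=1$. Since $opt<n$, the cost is $O(\sqrt{opt\cdot n\log n})$.

For PVR, delete the arcs of every laid-out path whose priority exceeds $B$. Treat the paths of priority below $B/p$ as free, which adds at most $B$ to the cost. After scaling by $p/B$, the remaining priorities lie in $[1,p]$ and the budget is $p$. Lemma 3.1 takes polynomially many rounds and gives cost $O(B\sqrt{n\log n})$ in the original units. □

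### 3.2 Small optima in networks of bounded depth

**Theorem 3.2.** *For all fixed $h\ge1$ and $\varepsilon>0$ there are a constant $L$ and a deterministic polynomial-time algorithm with the following guarantee. Given a formula of size $m$ and OR-depth at most $h$, it finds a satisfying set of size $O(opt^Lm^\varepsilon)$.*

The algorithm descends the formula, choosing one child at each OR gate that it reaches. Every reached node gets a *context*, which is a short sequence of variables. We keep the number of contexts small, and ensure that each context leads to few different variables at the leaves.

Assume $m\ge2$ and that every gate has at least two children. Fix an integer $u>(h+1)/\varepsilon$. Put $\lambda=\lceil(2m)^{1/u}\rceil$ and $d=uh$, so that $\lambda^{-d}\le(2m)^{-h}$. Define constants

$$
j_h=1,\quad\eta_h=\tfrac12,\qquad j_i=d\,j_{i+1},\quad\eta_i=\frac{\eta_{i+1}^{\,d}}{4j_i}\quad(0\le i<h),
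$$

and let $L=j_0+\dots+j_h$.

**The linear program.** There is an unknown $y(g,C)\ge0$ for every node $g$ and every sequence $C$ of at most $L$ variables, with repetitions allowed. We write $y(C)$ for $y(\mathrm{root},C)$, and $CY$ for concatenation. The constraints are $y(\emptyset)=1$ and

$$
\begin{aligned}
y(g',C)&=y(g,C)&&\text{for each child $g'$ of an AND gate $g$},\\
\textstyle\sum_{g'}y(g',C)&=y(g,C)&&\text{summing over the children of an OR gate $g$},\\
y(g,Cx)&=y(g,C)&&\text{for a leaf $g$ carrying $x$, and $|C|<L$},\\
\textstyle\sum_xy(Cx)&\le k\,y(C)&&\text{for $|C|<L$}.
\end{aligned}
$$

To see that this is feasible for $k=opt$, take an optimal set $A$. Descend from the root, taking all children of an AND gate and one satisfied child of an OR gate. Let $y(g,C)$ be 1 if $g$ is reached and all entries of $C$ lie in $A$, and 0 otherwise.

The algorithm solves the program for the least feasible positive integer $k$. The constraints imply $y(g,C)\le y(C)$.

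For a pair with $y(g,C)>0$, put $P(g\mid C)=y(g,C)/y(C)$. Call a sequence $Y$ *revealing* for $(g,C)$ if

$$
\frac{y(g,CY)}{y(g,C)}>\lambda\,\frac{y(CY)}{y(C)}.
$$

In that case $P(g\mid CY)>\lambda P(g\mid C)$. Call the pair *$(j,\eta)$-quiet* if, for each $1\le b\le j$, the revealing sequences $Y$ of length $b$ satisfy $\sum_Yy(g,CY)\le\eta\,y(g,C)$.

**Lemma 3.2.** *Let $0<\eta\le1$, and let $e\ge0$ be an integer. Suppose $P(g\mid C)\ge\lambda^{-e}$ and $|C|+(e+1)j\le L$. Let $\mathcal Y$ be the set of sequences $Y$ of length at most $ej$ for which $(g,CY)$ is $(j,\eta)$-quiet and $P(g\mid CY)\ge P(g\mid C)$. Then*

$$
\sum_{Y\in\mathcal Y}y(g,CY)\ge\eta^e\,y(g,C).
$$

**Proof.** We use induction on $e$. If $(g,C)$ is quiet, the empty sequence suffices. This covers $e=0$, because then $P(g\mid C)=1$ and no sequence is revealing.

Otherwise, for some length $b\le j$, the revealing sequences $Z$ of length $b$ have $\sum_Zy(g,CZ)>\eta\,y(g,C)$. Each has $P(g\mid CZ)>\lambda P(g\mid C)\ge\lambda^{-(e-1)}$. Apply the induction hypothesis to every $(g,CZ)$ and add the results. No sequence is counted twice, since its first $b$ entries determine $Z$. □

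**Proof of Theorem 3.2.** The *level* of a node is the number of OR gates strictly above it. A context $C$ is *valid* for a node $g$ of level $i$ if

- $|C|\le j_0+\dots+j_{i-1}$,
- $P(g\mid C)\ge(2m)^{-i}$, and
- $(g,C)$ is $(j_i,\eta_i)$-quiet.

The empty context is valid for the root. A context valid for an AND gate is valid for all its children, and they inherit it.

*OR gates.* Let $C$ be valid for an OR gate $g$ of level $i<h$. Call a sequence $Y$ of length at most $j_i$ *good for $g$* if $CY$ is valid for some child of $g$.

The children $g'$ with $y(g',C)\ge y(g,C)/(2m)$ carry at least half of $y(g,C)$. Each of them has $P(g'\mid C)\ge(2m)^{-(i+1)}\ge\lambda^{-d}$. Apply Lemma 3.2 to each, with $e=d$, $j=j_{i+1}$ and $\eta=\eta_{i+1}$. By the OR constraint,

$$
\sum_{Y\text{ good}}y(g,CY)\ \ge\ \tfrac12\eta_{i+1}^{\,d}\,y(g,C)\ =\ 2j_i\eta_i\,y(g,C).
$$

Since $(g,C)$ is quiet, revealing sequences contribute at most $j_i\eta_i\,y(g,C)$ to this sum. The other good sequences contribute at least $\eta_i\,y(g,C)$. As they are not revealing,

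$$
\sum_{Y\text{ good}}y(CY)\ge\frac{\eta_i}{\lambda}\,y(C).\tag{3}
$$

On the other hand, the last constraint of the program gives

$$
\sum_{|Y|\le j_i}y(CY)\le(k+1)^{j_i}y(C).\tag{4}
$$

The weights $y(CY)$ in (3) and (4) do not depend on $g$. So, for any collection of reached OR gates of level $i$ with context $C$, some $Y$ is good for at least an $\eta_i/(\lambda(k+1)^{j_i})$ fraction of them. A greedy cover therefore finds $O(\lambda k^{j_i}\log m)$ sequences that include a good one for every such gate. At each gate we select a corresponding child and give it the context $CY$.

We do this level by level. The total number of distinct contexts is

$$
O\big(k^{j_0+\dots+j_{h-1}}(\lambda\log m)^h\big).
$$

*Leaves.* Output the variables at the reached leaves. They satisfy the formula. Consider a reached leaf $g$ with variable $x$ and context $C$. We have $y(g,Cx)=y(g,C)$, and every $\eta_i$ is less than 1, so quietness shows that $x$ is not revealing. Thus $y(Cx)\ge y(C)/\lambda$. For a given $C$, at most $k\lambda$ variables have this property.

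The output therefore has size $O(k^L\lambda^{h+1}\log^hm)=O(opt^Lm^\varepsilon)$. The linear program and all the searches have size $m^{O(L)}$. □

**Corollary 3.1.** *For every fixed $h$ there is $c>0$ such that GVR has a polynomial-time $O(m^{1/2-c})$-approximation on the networks of formulas of OR-depth at most $h$.*

**Proof.** Use Theorem 3.2 with $\varepsilon=1/4$. If $opt\le m^{1/(8L)}$, its ratio is $O(m^{3/8})$. Otherwise the $O(\sqrt{m/opt})$-approximation of [5] has ratio $O(m^{1/2-1/(16L)})$. Run both algorithms and keep the better path. □

**Corollary 3.2.** *For every fixed depth and every fixed $\varepsilon>0$, MMSA on monotone circuits with $N$ variables and size $N^{O(1)}$ has an $N^\varepsilon$-approximation running in time $f(opt)\,N^{O(1)}$, for a computable function $f$.*

**Proof.** At fixed depth the circuit unfolds into a formula of size $N^{O(1)}$. Theorem 3.2 then gives a ratio of at most $a\cdot opt^LN^{\varepsilon/2}$, for constants $a$ and $L$.

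Let $k\le opt$ be the value used by the algorithm. The proof bounds the output by $ak^LN^{\varepsilon/2}$, so we are done if $ak^L\le N^{\varepsilon/2}$. Otherwise $N$ is bounded by a function of $opt$, and exhaustive search finds an optimal solution within the stated time. □

### 3.3 Limits of these results

The formulas in Section 2 that prove Theorems 2.1 and 2.2 have OR-depth two, and their optimum is a constant fraction of their size. So the exponent in $\sqrt{m/opt}$ is optimal already at small depth, but Theorem 2.2 does not give hardness $m^{1/2-\delta}$.

Such hardness would need instances with $opt\le m^{O(\delta)}$. Theorem 3.2 shows that, as $\delta$ tends to zero, series-parallel instances of this kind would need growing depth. The theorem does not cover general networks, and its exponent $L$ grows at least exponentially with the depth. The best ratio for VR in terms of $m$ alone is not determined here.

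## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66:171–191, 2001.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[3] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, 2011.

[4] P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova, and G. Yaroslavtsev. Approximation algorithms for spanner problems and Directed Steiner Forest. *Information and Computation*, 222:93–107, 2013.

[5] A. Caprara, G. F. Italiano, G. Mohan, A. Panconesi, and A. Srinivasan. Wavelength rerouting in optical networks, or the Venetian Routing problem. *Journal of Algorithms*, 45:93–125, 2002.

[6] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. In *Proc. APPROX*, 2023.

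[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[8] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254, 2004.

[9] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[10] V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized Minimum Monotone Satisfying Assignment. arXiv:2607.06852, 2026.

[11] R. Hassin, J. Monnot, and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14:437–453, 2007.

[12] B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. In *Proc. SODA*, 2014.

[13] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *Proc. STOC*, 2024. arXiv:2404.07441.

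[14] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[15] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

[16] P. Zhang and B. Fu. The label cut problem with respect to path length and label frequency. *Theoretical Computer Science*, 648:72–83, 2016.
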